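\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\pref}{\pi_{\mathrm{ref}}}
\newcommand{\U}{\mathcal U}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\remark}{\medskip\noindent\textbf{Remark}. }

\title{The Refresh Complexity of KL-Regularized RLVR:\\ A Persistent Coverage Barrier, a Strict Round Hierarchy,\\ and the Rollout--Refresh Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted supervised fine-tuning (SFT) on stored rollouts can stand in for online reinforcement learning with verifiable rewards (RLVR), but its cost grows with the coverage coefficient $C$ of the reference policy. A natural hope is that a few sampler refreshes remove this cost. This paper shows that they do not, and determines how many refreshes do, for $d$-parameter autoregressive linear softmax policies that represent the Boltzmann target exactly. For every $K$ and every large $C$ we construct problems with $d=O(K\log(CK))$ on which any algorithm with $K$ rounds of verifier feedback needs $\Omega(C)$ verifier calls to reach constant accuracy. One more round lowers the cost to $\poly(K,\log C)$. The lower bound allows known features, arbitrary samplers and weights, and unlimited computation. Together with two algorithms, it shows that the worst-case cost of $K$-round RLVR is $\min\{C,\exp(\tilde\Theta(d/K))\}$, up to polynomial factors. Thus one-shot weighted SFT is essentially optimal until the number of rounds reaches about $d/\log C$, and $\tilde\Theta(d)$ rounds are necessary and sufficient for a polynomial guarantee that is free of coverage.
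\end{abstract}

\section{Introduction}

Online RLVR alternates between collecting verified rollouts and updating the policy that produces them. Each alternation makes generation wait for training. Stored rollouts avoid the wait, and periodic refresh lies between the two extremes. Choosing among these designs requires knowing how often the sampler has to change.

Shu, Wei, Lin, Qiu and Xiong \cite{shu} study this choice for the KL-regularized objective. Their method, BOLT, weights reference rollouts so that supervised training targets the optimal Boltzmann policy. They show that a single stored batch is limited by the coverage of the reference policy, and they propose refresh as the remedy. If each refreshed projection is exact, the iterates follow policy mirror descent and the odds of a useful rollout grow geometrically. With finite data, their guarantee carries a drift term for each round. This leaves open whether a few rounds can deliver the gain, by BOLT or by any other method.

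The question has content only when online learning can itself overcome poor coverage, since nothing finds an unstructured needle quickly. Autoregressive linear softmax policies, which model last-layer fine-tuning, provide such a setting. Foster, Mhammedi and Rohatgi \cite{fmr} showed that adaptive token-level exploration avoids sequence-level coverage when the regularized optimal values are linear. We ask how much of that adaptivity is needed.

The main result is that the coverage barrier survives almost as many refreshes as the model has parameters. With $d=O(K\log(CK))$ parameters, every $K$-round algorithm can be forced to make $\Omega(C)$ verifier calls. The cost does not fall to $C^{1/K}$, or even to $C^{0.99}$. On the same problems, $K+1$ rounds and $\poly(K,\log C)$ calls recover the optimal policy exactly (Section~\ref{sec:main}).

The proof must overcome the fact that a realizable reward is very informative. Up to a constant, it is a multiple of the optimal policy's log-likelihood ratio, so every token contributes to it. We build completions whose later tokens cancel the contribution of earlier ones. The cancellation is controlled by a secret key, and the key is hidden in turn by a second cancellation. A null-space property from compressed sensing lets us chain $K$ such stages while the dimension grows only additively and the logits stay polynomially bounded (Section~\ref{sec:construction}).

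Two algorithms complete the picture. One-shot BOLT costs $C$ times a polynomial. A token-level exploration procedure, run in $K$ rounds, costs $\exp(\tilde O(d/K))$ times a polynomial. The better of the two is optimal up to polynomial factors and logarithms in the second exponent (Section~\ref{sec:law}).

\section{Online RLVR and Round-Limited Replacement}

Comparing static and online training requires a common target and a measure of adaptivity that does not depend on the optimizer. We fix these in turn.

\subsection{Realizable Boltzmann Targets}

A prompt $x\sim\rho$ is followed by a completion $y$ of $H$ tokens from a finite vocabulary $\mathcal A$. A state $s$ is a prompt together with a prefix. The tokens available at $s$ are those in the support of the reference policy $\pref(\cdot\mid s)$. A verifier call on $(x,y)$ returns an independent pass/fail bit with mean $r(x,y)\in[0,1]$, as when a program is run on a random test. For $\beta\in(0,1]$, the objective is
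\[
J(\pi)=\E_{x\sim\rho,\,y\sim\pi}[r(x,y)]-\beta\,\E_x\KL\big(\pi(\cdot\mid x)\,\|\,\pref(\cdot\mid x)\big).
\]
The Gibbs variational identity gives its maximizer and the gap of any other policy:
\begin{equation}\label{eq:gibbs}
\pi^*(y\mid x)=\frac{\pref(y\mid x)e^{r(x,y)/\beta}}{Z(x)},\qquad
J(\pi^*)-J(\pi)=\beta\,\E_x\KL(\pi\,\|\,\pi^*).
\end{equation}
The policy class has known features $\phi(s,a)\in\R^d$ with $\|\phi(s,a)\|_2\le1$:
\[
\pi_\theta(a\mid s)\propto\pref(a\mid s)\exp\ip{\theta}{\phi(s,a)}.
\]
A problem is \emph{realizable} if $\pi^*=\pi_{\theta^*}$ for some $\|\theta^*\|_2\le B$, where $B\ge1$. It has \emph{coverage} $C$ if $\pi^*(y\mid x)\le C\pref(y\mid x)$ for all $x,y$.

\subsection{Rounds Count Sampler Refreshes}

A \emph{$K$-round algorithm} knows everything about the problem except $r$ and $\theta^*$. In each round it submits any list of prompt--completion pairs and then receives the verifier's answers. After round $K$ it outputs any policy. It may be randomized, and its generation and computation are unrestricted. Its cost is the maximum total number of verifier calls.

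Static weighted SFT is a one-round algorithm, whatever its sampler, weights or number of epochs. Iterative BOLT with $K-1$ refreshes is a $K$-round algorithm. So is a policy-gradient method whose data collection is updated from rewards only $K-1$ times.

\section{The Coverage Barrier Survives Refresh}\label{sec:main}

Theorem~\ref{thm:main} is the central result (proof in Appendix~\ref{app:main}). Its constants are absolute and have not been optimized.

\begin{theorem}[Persistent Coverage Barrier and Round Hierarchy]\label{thm:main}
Let $K\ge1$, $C\ge10^4$ and $\lambda=\log(CK)$. There are a single prompt, a reference policy, features, a temperature and a distribution over verifiers such that every verifier in its support gives a realizable problem with coverage $C$ and
\[
d=O(K\lambda),\quad |\mathcal A|=O(\lambda),\quad H=O(K\lambda^2),\quad 1/\beta=O(K\lambda^4),\quad B=O(K^2\lambda^5).
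\]
For a verifier drawn from this distribution, the following hold.
\begin{enumerate}[label=(\roman*)]
\item Every $K$-round algorithm with at most $C/5000$ verifier calls outputs a policy $\hat\pi$ with $J(\pi^*)-J(\hat\pi)>10^{-7}$ with probability greater than $1/2$.
\item Some $(K+1)$-round algorithm with $\poly(K,\lambda)$ verifier calls outputs $\pi^*$ exactly with probability at least $3/4$.
\end{enumerate}
\end{theorem}

At $K=1$, the theorem separates every static method exponentially from online RLVR, even when the static sampler is designed with full knowledge of the features. For general $K$, it shows that any one refresh can be worth an exponential factor.

\remark
The familiar sources of error are absent. The target is exactly representable, the learner can optimize perfectly, and it can query every completion. The target is also close to the reference policy, since $\KL(\pi^*\|\pref)\le\log C$. Every available token has reference probability $\Omega(1/\lambda)$, so token-level coverage is good. The only scarce resource is the number of times data collection can react to rewards.

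\remark
The theorem is consistent with the geometric coverage gain in \cite{shu}, which assumes exact mirror steps. It shows that realizability of the final target does not make such steps affordable in few rounds. Every way of implementing them in $K$ rounds is subject to part~(i).

\section{Masked Boltzmann Targets}\label{sec:construction}

By \eqref{eq:gibbs}, choosing the optimal policy determines the verifier up to a constant. We therefore design a policy. Its parameter consists of keys $u^1,\dots,u^{K+1}$ and some of their products. A completion starts with a \emph{gate}, which rewards guessing $u^{K+1}$. It then either exits or passes through \emph{blocks} $K,K-1,\dots,1$. Block $j$ erases the dependence of the log-likelihood on $u^{j+1}$, and leaves a dependence on $u^j$ in its place.

\subsection{Keys and Menus}

The keys must be hard to guess on every set of coordinates. They must also satisfy enough linear equations that a sparse linear function of a key can be rewritten with smaller coefficients. Lemma~\ref{lem:keys} provides both properties, together with a short list of well-separated keys for the gate (proof in Appendix~\ref{app:keys}).

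\begin{lemma}[Key Set]\label{lem:keys}
There are constants $\gamma\in(0,1/4)$ and $m_0$ such that, for $m\ge m_0$ and $t=\lfloor\gamma m\rfloor$, there are $p\in[m/2,m]$ and a nonempty $\U\subseteq\{0,1\}^p$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item For $u$ uniform on $\U$, every $I\subseteq[p]$ and every $\sigma\in\{0,1\}^I$ satisfy $\Pr(u_I=\sigma)\le2^{-|I|/2}$.
\item If $v\in\R^p$ has at most $t$ nonzero entries, there is $v'$ such that $\|v'\|_\infty\le\|v\|_\infty/2$ and $\ip{v-v'}{u}$ is constant on $\U$.
\item For each $n\le2^{m/100}$ there is a list of $n$ elements of $\U$ with the following property. For every $F\subseteq[p]$ with $|F|\ge m/5$ and every $\sigma\in\{0,1\}^F$, at most $60$ entries differ from $\sigma$ in at most $|F|/20$ coordinates of $F$.
\end{enumerate}
\end{lemma}

Fix one choice of $v'$ for each $v$ in (b), and call the replacement of $v$ by $v'$ \emph{halving}. Set
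\[
n=\lfloor C/8\rfloor,\qquad m=\lceil c_1\lambda\rceil,\qquad M=Km^3,\qquad f=\lfloor p/2\rfloor.
\]
Take the absolute constant $c_1$ large enough that $m\ge\max\{m_0,600\}$ and
\begin{equation}\label{eq:params}
n\le2^{m/100},\qquad 6Km^22^{-t/2}+2^{-m}\le1/n,\qquad 10^5Km^52^{-m}\le1.
\end{equation}
Note that $f\ge m/5$. Draw $u^1,\dots,u^K$ uniformly from $\U$ and $u^{K+1}$ uniformly from the list in (c), all independently. With $\circ$ denoting the coordinatewise product, let
\[
\vartheta=\big(1,\;u^1,\dots,u^{K+1},\;u^2\circ u^1,\dots,u^{K+1}\circ u^K\big).
\]
This vector has at most $4Km$ coordinates. We define a policy $\pi_u(a\mid s)\propto e^{g_a}$ whose logits $g_a$ are linear in $\vartheta$, with coefficients that depend only on $(s,a)$.

A \emph{literal} of a key $u=u^j$ is one of the functions $u_i$ or $1-u_i$. A \emph{menu} on $u$ offers one token for each of $k\le m$ literals $\ell_1,\dots,\ell_k$, with logits
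\begin{equation}\label{eq:menu}
g_a=-\mu_a\ell_a-m\Big(\ell_a+\sum_{a'<a}(1-\ell_{a'})\Big).
\end{equation}
The multiplier $\mu_a\ge0$ is either a constant or has the form $|\kappa|-\kappa u^{j+1}_i$, where $\kappa\in\R$ and $i$ is the coordinate of $\ell_a$. In both cases $g_a$ is linear in $\vartheta$. We call the second term of \eqref{eq:menu} the \emph{tie-break}. It is affine in $u$, its coefficients on the $u_i$ have size at most $2m$, and its value has size at most $m^2$.

A menu is \emph{open} if at least one of its literals equals zero, and \emph{closed} otherwise. In an open menu, the first zero literal has logit $0$ and all other logits are at most $-m$. No logit is ever positive. Hence
\begin{equation}\label{eq:open}
g_a-me^{-m}\le\log\pi_u(a\mid s)\le g_a\ \text{ if the menu is open},\qquad
\log\pi_u(a\mid s)\ge g_a-\log m\ \text{ always}.
\end{equation}

We use two kinds of menus. A \emph{fork} on coordinate $i$ has the literals $u_i$ and $1-u_i$, so it is always open. Choosing a literal amounts to guessing that it is zero. After the fork, we write $\ell_i$ for the literal that was \emph{not} chosen, so that $\ell_i=1$ exactly when the guess was right. A \emph{wide menu} on $I\subseteq[p]$ has one literal $\ell_i$ for each $i\in I$, and the chosen index is then removed from $I$. A wide menu is open unless the prefix predicts the key on all of $I$.

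\subsection{The Gate and the Blocks}

The gate uses menus on $u^{K+1}$ and has three steps.
\begin{enumerate}[label=G\arabic*.]
\item Present a fork on each coordinate, with $\mu=M$.
\item Starting from $I=[p]$, present $f$ wide menus with $\mu=400M$. Let $F$ be the set of removed indices.
\item Let $\psi$ be the sum of the logits chosen so far. Offer \emph{continue} with logit $0$ and \emph{exit} with logit $g_{\rm exit}=-\psi-390Mf$. After an exit, a single padding token is available until length $H$.
\end{enumerate}
The sum $\psi$ is affine in $u^{K+1}$. Let $w^{K+1}$ be its coefficient vector.

Block $j$ receives a vector $w^{j+1}$ determined by the prefix. Write $z=u^{j+1}$ and $u=u^j$. All menus in the block are on $u$. A \emph{mask sweep} acts on a linear function $\ip vz$. It uses multipliers $|\kappa|-\kappa z_i$, so choosing a literal $\ell$ on coordinate $i$ adds $\kappa z_i\ell$, plus an affine function of $u$, to the sum of logits.
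\begin{enumerate}[label=M\arabic*.]
\item Present a fork on each coordinate $i$, with $\kappa=-v_i$ for both tokens. The term $v_iz_i$ becomes $v_iz_i\ell_i$.
\item Starting from $I=[p]$, present wide menus until $|I|=t$, with $\kappa=-v_i$ for index $i$. The term of each chosen index is cancelled.
\item Present a fork on each remaining $i$, with $\kappa=-v_i$ for $\ell_i$ and $\kappa=v_i$ for $1-\ell_i$. The term becomes $0$ or $v_iz_i$.
\item Set the cancelled entries of $v$ to zero, and halve $v$.
\end{enumerate}
The block runs $m$ mask sweeps starting from $v=-\mathbf 1$, and then $m$ more starting from $v=w^{j+1}+\mathbf 1$. These two vectors sum to $w^{j+1}$; the split is used only for part~(ii) of Theorem~\ref{thm:main}. The sweeps leave behind an affine function of $u$. Let $b$ be its coefficient vector.

The vector $b$ can be several times larger than $w^{j+1}$. Passing it on unchanged could make the logits exponential in $K$, so the block ends with $m$ \emph{shrink sweeps}, starting from $v=b$.
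\begin{enumerate}[label=S\arabic*.]
\item Put $\ell_i=u_i$ if $v_i\ge0$, and $\ell_i=1-u_i$ otherwise. Starting from $I=[p]$, present wide menus until $|I|=t$, with $\mu=|v_i|$ for index $i$. For each chosen index, $v_iu_i-|v_i|\ell_i$ is a constant.
\item Set the chosen entries of $v$ to zero, and halve $v$.
\end{enumerate}
The output $w^j$ is the final $v$ plus the coefficient vector of the tie-breaks in the shrink sweeps. A block has $4pm+(p-t)m\le5m^2$ tokens, so $H\le6Km^2$ and $H\log(2m)\le M$. Lemma~\ref{lem:block} records the effect of a block (proofs for the rest of this section are in Appendix~\ref{app:mask}).

\begin{lemma}[Block Identity]\label{lem:block}
Fix all tokens through the end of block $j$, and let $\alpha=\|w^{j+1}\|_\infty$. There are a vector $\delta^j$ and a number $k_j$ such that, for all $z,u\in\U$, the logits chosen in the block satisfy
\[
\ip{w^{j+1}}{z}+\sum g=\ip{w^j}{u}+\ip{\delta^j}{z}+k_j.
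\]
Moreover,
\[
\|\delta^j\|_\infty\le2^{-m}(\alpha+2),\qquad \|w^j\|_\infty\le\alpha/2+3m^3,\qquad \sum|g|\le16m\alpha+24m^4.
\]
\end{lemma}

\subsection{The Induced Verifier}

Let $\nu$ be the law of the correct G1 guesses for a uniformly random list entry. Take $\nu(\cdot\mid s)$ to be uniform at prefixes outside its support. During G1, set $\pref(a\mid s)=(1-1/m)\nu(a\mid s)+1/(2m)$. Elsewhere, let $\pref$ be uniform on the available tokens. Finally, define
\begin{equation}\label{eq:reward}
\beta=\frac1{30000\,mM},\qquad r_u(y)=\frac12+\beta\log\frac{\pi_u(y)}{\pref(y)}.
\end{equation}

\begin{proposition}[Validity of the Instances]\label{prop:valid}
For every choice of keys, $r_u$ takes values in $[0,1]$ and has Boltzmann target $\pi_u$. The problem is realizable, has coverage $C$, and satisfies the size bounds of Theorem~\ref{thm:main}.
\end{proposition}

Call a completion \emph{typical} if more than $f/20$ of its G1 guesses in $F$ are wrong and at least one G1 guess outside $F$ is wrong. For $j\in[K]$, call it \emph{$j$-blind} if it is typical and every menu it meets in blocks $K,\dots,j$ is open. This property depends only on the completion and on $u^j,\dots,u^{K+1}$.

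\begin{proposition}[Masking]\label{prop:mask}
A fixed completion is atypical with probability at most $120/n$. It fails to be $j$-blind with probability at most $120/n+H2^{-t/2}$. There are functions $r_j(y;u^1,\dots,u^j)\in[0,1]$ such that
\[
|r_u(y)-r_j(y;u^1,\dots,u^j)|\le2^{-m}\qquad\text{whenever $y$ is $j$-blind.}
\]
\end{proposition}

Proposition~\ref{prop:mask} limits the learner to one new key per round. A learner who knows only $u^1,\dots,u^{j-1}$ is unlikely to submit anything but $j$-blind completions, and their rewards reveal essentially nothing beyond $u^j$. After $K$ rounds the gate key is still hidden. The remaining option is to try the $n$ list entries one by one.

\section{Matching Algorithms and the Rollout--Refresh Law}\label{sec:law}

The lower bound leaves two ways to succeed: pay for coverage, or use enough rounds. Both can be carried out with convex fitting. For an accuracy $\epsilon\in(0,1]$, write $P=2dHB/(\beta\epsilon)$. Proofs for this section are in Appendix~\ref{app:upper}.

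\begin{proposition}[One-Shot BOLT]\label{prop:bolt}
Consider a realizable problem with coverage $C$. Run BOLT over $\{\|\theta\|_2\le B\}$, averaging repeated verifier calls on each rollout. With $C\cdot\poly(P)$ calls, its output has gap at most $\epsilon$ with probability at least $3/4$.
\end{proposition}

The second algorithm measures one logit difference at a time, at a prefix whose continuations it has already learned. Only $O(d\log P)$ measurements are needed. Each is rounded to one of polynomially many values, so a single round can prepare for all outcomes of several measurements.

\begin{proposition}[Coverage-Free Learning in $K$ Rounds]\label{prop:refresh}
For every $K\ge1$, there is a $K$-round algorithm that, on every realizable problem, outputs a policy $\pi_\theta$ with gap at most $\epsilon$ with probability at least $3/4$. It makes at most
\[
\poly(P)\cdot\exp\!\big(O(d\log^2P/K)\big)
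\]
verifier calls. Its arithmetic operations and evaluations of $\pref$ and $\phi$ obey the same bound times $\poly(|\mathcal A|)$.
\end{proposition}

To combine these bounds, consider realizable problems with dimension $d$, coverage $C$, and $|\mathcal A|,H,B,1/\beta\le d^6$. Let $N_K(d,C)$ be the least cost at which a $K$-round algorithm reaches gap $10^{-7}$ with probability $3/4$ on all of them.

\begin{theorem}[Rollout--Refresh Law]\label{thm:law}
There is $c>0$ such that, for all large $d$, all $C\ge10^4$ and all $1\le K\le cd/\log d$,
\[
c\,\min\big\{C,\;e^{cd/K}\big\}\;\le\;N_K(d,C)\;\le\;d^{O(1)}\min\big\{C,\;e^{O(d\log^2d/K)}\big\}.
\]
The upper bound holds for every $K$. In particular, a cost polynomial in $d$ and independent of $C$ requires $\Omega(d/\log d)$ rounds, and $O(d\log d)$ rounds suffice.
\end{theorem}

\remark
The law has a long flat region. Suppose $C$ is superpolynomial in $d$. Then, for all $K\le cd/\log C$, no algorithm improves on one-shot BOLT in the worst case by more than a polynomial factor. Refresh starts to pay only when $K$ is large enough to make the second term of the minimum the smaller one.

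\section{Related Work and Positioning}

\textbf{Coverage and exploration in post-training.}
The target-matching view of weighted SFT, and the question addressed here, come from Shu et al.\ \cite{shu}. Wang et al.\ \cite{wang26} analyze the optimization dynamics of reward-weighted fine-tuning on stale rollouts. Xie et al.\ \cite{xpo} show that online DPO can need samples proportional to coverage, and that deliberate exploration can avoid this. Foster et al.\ \cite{fmr} prove that coverage lower-bounds computation in a sampling-oracle model, and give the token-level algorithm on which Proposition~\ref{prop:refresh} is based. Mousavi-Hosseini and Erdogdu \cite{mhe} prove a base-model barrier under a margin assumption, which holds even for fully online learners. Theorem~\ref{thm:main} differs from these lower bounds in applying to every round-limited algorithm, on problems that are easy online.

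\textbf{Limited adaptivity.}
Linear contextual bandits need only $O(\log\log T)$ batches for near-optimal regret over $T$ steps \cite{ruan}. Offline RL with linear values can be exponentially hard \cite{wfk,zanette}. Johnson, Pike-Burke and Rebeschini \cite{johnson} give the closest dimension-dependent result: $\Omega(\log\log d)$ batches are needed for sample-efficient discounted RL with linear action values. Their model has exact feedback and hides information in transitions or target policies, so neither result implies the other. Lower bounds that grow with the horizon are known when transitions are unknown \cite{huang,zhang}. Here the transitions are known and every state can be reached at will. Ghuge, Gupta and Nagarajan \cite{ghuge} obtain an $s^{1/K}$ tradeoff for covering problems with $s$ arbitrary scenarios. The term $e^{d/K}$ has the same shape, but here it must be produced inside an exactly realizable linear softmax class.

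\textbf{Sources of the techniques.}
Geometric decay of a hidden linear signal, and forced moves that are harmless unless a secret has been guessed, come from the unregularized lower bounds of Weisz et al.\ \cite{was,wsg}. Those constructions defeat fully adaptive learners, which Proposition~\ref{prop:refresh} rules out here. The new step is to hide one key behind another at additive cost in dimension, without exponential growth of the logits. Lemma~\ref{lem:keys} combines the expander null-space argument of Berinde et al.\ \cite{berinde} with the coordinate-fixing argument of G\"o\"os et al.\ \cite{goos}. Revealing one secret per round is a standard proof pattern for parallel lower bounds \cite{nemirovski}. The upper bounds adapt known methods. In particular, Proposition~\ref{prop:refresh} simplifies the core-set approach of \cite{fmr,yin} and batches it by enumeration.

\section{Discussion and Scope}

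A few refreshes do not make weighted SFT a general replacement for online RLVR, even when the model represents the target exactly. Any guarantee that they do must use further structure. One candidate is realizability of all the intermediate Boltzmann policies, which we do not claim for our instances. The results are worst-case statements about designed features, and they do not predict the refresh frequency needed on a particular benchmark.

Verifier noise matters for the lower bound. Masking leaves a reward difference of at most $2^{-m}$, which an exact real-valued verifier could expose. The construction also uses a vocabulary of logarithmic size, and we do not know whether two tokens suffice. Its inverse temperature grows with $K$, so it remains open whether $\poly(1/\beta)$ rounds always suffice at polynomial cost. Finally, the exponents in Theorem~\ref{thm:law} differ by a factor of order $\log^2d$.

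\appendix

\section{Key-Set Details}\label{app:keys}

The keys are binary solutions of a sparse linear system. Sparsity keeps the number of solutions large, and expansion gives the halving property.

\begin{proof}[Proof of Lemma~\ref{lem:keys}]
\emph{The linear system.}
Let $q=\lceil\gamma_1m\rceil$, where $\gamma_1>0$ is so small that, for large $m$,
\[
\binom{32m+q}{q}\le\Big(\frac{e(32m+q)}q\Big)^q\le2^{m/4}.
\]
Join each of $m$ columns to $32$ independent uniform rows in $[q]$, and let $G$ be the $q\times m$ matrix of edge multiplicities. In an ordered collection of edges, call an edge a \emph{repeat} if an earlier edge has the same row. The number of repeats does not depend on the order.

The edges of $s$ given columns contain at least $4s$ repeats with probability at most $2^{32s}(32s/q)^{4s}$. A union bound over all sets of $s\le2t$ columns gives
\[
\sum_{s=1}^{2t}\Big[\frac{em}{s}\,2^{32}\Big(\frac{32s}{q}\Big)^4\Big]^s.
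\]
The bracket is $O((s/m)^3)$, so it is at most $1/3$ when $\gamma$ is small enough. We may therefore fix $G$ so that every set of $s\le2t$ columns has at most $4s$ repeats.

\emph{The null-space property.}
Let $Gh=0$, and order the columns by decreasing $|h_i|$. Split them into consecutive groups $S_0,S_1,\dots$ of size $t$, where the last may be smaller. Order the edges by column. Let $\Gamma$ be the set of rows adjacent to $S_0$, and let $e_i$ count the repeats from column $i$ that land in $\Gamma$. Give each edge of column $i$ the magnitude $|h_i|$.

In each row of $\Gamma$, the equation $Gh=0$ bounds the magnitude of the first edge by the total magnitude of the others. Summing over $\Gamma$ gives
\[
32\|h_{S_0}\|_1\le2\sum_{i\in S_0}e_i|h_i|+\sum_{i\notin S_0}e_i|h_i|.
\]
For $s\le t$, the first $s$ columns have at most $4s$ repeats. Summation by parts then gives $\sum_{i\in S_0}e_i|h_i|\le4\|h_{S_0}\|_1$. For $l\ge1$, the repeat bound for $S_0\cup S_l$ gives $\sum_{i\in S_l}e_i\le8t$. Also $|h_i|\le\|h_{S_{l-1}}\|_1/t$ on $S_l$. The last sum in the display is therefore at most $8\|h\|_1$. Since $S_0$ holds the largest entries,
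\begin{equation}\label{eq:nsp}
\|h_I\|_1\le\|h\|_1/3\qquad\text{whenever }Gh=0\text{ and }|I|\le t.
\end{equation}

\emph{Property (a).}
For $u\in\{0,1\}^m$, the vector $Gu$ has nonnegative integer entries with sum at most $32m$. It takes at most $2^{m/4}$ values, so some fiber $\U_0$ has at least $2^{3m/4}$ elements. For $u$ uniform on $\U_0$, choose a largest set $S$ for which some $\sigma$ satisfies $\Pr(u_S=\sigma)\ge2^{-|S|/2}$. The empty set qualifies, so $S$ exists. Counting gives $2^{3m/4-|S|/2}\le2^{m-|S|}$, and hence $|S|\le m/2$.

Let $\U$ consist of the elements of $\U_0$ with $u_S=\sigma$, with the coordinates in $S$ deleted. If (a) failed for a set $I$, then $S\cup I$ would contradict maximality.

\emph{Property (b).}
Let $W$ be the span of the differences of elements of $\U$. After padding with zeros, $W$ lies in the kernel of $G$. If $v$ has at most $t$ nonzero entries, \eqref{eq:nsp} gives $|\ip vh|\le\|v\|_\infty\|h\|_1/3$ on $W$. By the Hahn--Banach theorem, this functional on $W$ equals $\ip{v'}{\cdot}$ for some $v'$ with $\|v'\|_\infty\le\|v\|_\infty/3$. Then $v-v'$ is orthogonal to $W$, as required.

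\emph{Property (c).}
A Hamming ball of radius $|F|/20$ in $\{0,1\}^F$ has at most $2^{0.3|F|}$ points. By (a), a uniform key lands in it with probability at most $2^{-|F|/5}\le2^{-m/25}$. Draw the $n$ list entries independently from $\U$. There are at most $3^m$ pairs $(F,\sigma)$, so the probability that some ball receives $60$ entries is at most
\[
3^m\big(n2^{-m/25}\big)^{60}\le3^m2^{-1.8m}<1.\qedhere
\]
\end{proof}

\section{Masking Proofs}\label{app:mask}

The block identity is algebraic and holds whether or not the menus are open. Openness enters only when sums of logits are converted into log-probabilities.

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Steps M1--M3 turn $\ip vz$ into the same function restricted to at most $t$ coordinates, plus an affine function of $u$. Halving changes the result only by a constant on $\U$. Each run of $m$ sweeps thus reduces the norm of its vector by a factor of at least $2^m$. Let $\delta^j$ be the sum of the two final vectors. The two initial norms total at most $\alpha+2$, which gives the bound on $\delta^j$. At the end of the mask sweeps,
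\[
\ip{w^{j+1}}z+\sum g=\ip{\delta^j}z+\ip bu+\text{constant}.
\]

The values of $\|v\|_\infty$ at the start of the mask sweeps sum to at most $2(\alpha+2)$. Each coordinate is chosen exactly twice per sweep. The terms $-|\kappa|\ell$ therefore contribute at most $4(\alpha+2)$ to any entry of $b$. The tie-breaks of at most $4m^2$ tokens contribute at most $8m^3$. Hence $\|b\|_\infty\le4\alpha+9m^3$.

Each shrink sweep replaces $\ip vu$ by a linear function with at most half the coefficient norm, plus a constant and the tie-breaks. This proves the identity. The shrink sweeps have at most $m^2$ tokens, so
\[
\|w^j\|_\infty\le2^{-m}(4\alpha+9m^3)+2m^3\le\alpha/2+3m^3.
\]

A mask sweep has $2p$ tokens, each with multiplier at most $2\|v\|_\infty$. The chosen mask multipliers therefore sum to at most $8m(\alpha+2)$. The chosen shrink multipliers sum to at most $2m\|b\|_\infty$. The tie-breaks have total size at most $5m^4$. Adding these gives $\sum|g|\le16m\alpha+24m^4$.
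\end{proof}

We next record two estimates used in both remaining proofs. The gate gives $\|w^{K+1}\|_\infty\le401M+4m^2\le402M$. Summing the recursion in Lemma~\ref{lem:block} yields
\begin{equation}\label{eq:sum}
\sum_{j=1}^{K+1}\|w^j\|_\infty\le2\cdot402M+6Km^3=810M.
\end{equation}
Let $D$ be the number of wrong G1 guesses in $F$. Then $-\psi=400M(f-D)+\xi$, where the G1 multipliers and the gate's tie-breaks contribute $0\le\xi\le pM+2m^3\le3Mf$. Thus $g_{\rm exit}=10Mf-400MD+\xi$, and
\begin{equation}\label{eq:exit}
g_{\rm exit}\ge10Mf\ \text{ if }D=0,\qquad g_{\rm exit}\le-7Mf\ \text{ if }D>f/20.
\end{equation}
In all cases $|\psi|\le403Mf$ and $|g_{\rm exit}|\le390Mf$.

\begin{proof}[Proof of Proposition~\ref{prop:valid}]
\emph{Range.}
By \eqref{eq:open}, Lemma~\ref{lem:block} and \eqref{eq:sum}, every completion satisfies
\[
0\le-\log\pi_u(y)\le793Mf+16m\cdot810M+24Km^4+H\log m\le14000\,mM.
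\]
Every available token has reference probability at least $1/(2m)$, so $e^{-M}\le\pref(y)\le1$. Hence $r_u\in[0,1]$. Equations \eqref{eq:gibbs} and \eqref{eq:reward} give $\pi^*=\pi_u$.

\emph{Realizability.}
Write $g_a-\log\pref(a\mid s)=\ip\vartheta{\tilde\phi(s,a)}$, using the constant coordinate of $\vartheta$ for the reference term. The vector $\tilde\phi(s,a)$ does not depend on the keys. By the bounds above, it has norm $O(mM)$. Divide all features by a common factor of this order, and multiply $\vartheta$ by the same factor. Since $\|\vartheta\|_2\le\sqrt{4Km}$, this gives $B=O(mM\sqrt{Km})=O(K^2\lambda^5)$. The other size bounds follow from $m=O(\lambda)$.

\emph{Coverage.}
If $y$ contains a wrong G1 guess, then $\pi_u(y)\le e^{-M}\le\pref(y)$ by \eqref{eq:open}. By \eqref{eq:exit}, the same holds if all G1 guesses are right and $y$ continues. It remains to consider completions that guess correctly and exit. Their G1 prefix has reference probability at least $(1-1/m)^m/n\ge1/(4n)$. In G2 all literals equal one, so the logits in each menu are equal and $\pi_u$ agrees with $\pref$. Step G3 contributes a ratio of at most $2$. The total ratio is at most $8n\le C$.
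\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mask}]
A fixed completion determines $F$, its guesses, and the literals of every menu it meets. Apply Lemma~\ref{lem:keys}(c) to $F$ and to its complement. This shows that the completion is atypical for at most $120$ list entries. Each wide menu in a block involves more than $t$ distinct coordinates. By Lemma~\ref{lem:keys}(a), it is closed with probability at most $2^{-t/2}$. A union bound gives the probability claims.

Suppose $y$ is $j$-blind. Every G2 menu contains the wrong guess outside $F$, so it is open. By \eqref{eq:exit}, the log-normalizer in G3 lies in $[0,e^{-m}]$. If $y$ exits, its logits sum to $\psi+g_{\rm exit}=-390Mf$. Thus $\log\pi_u(y)$ is within $Hme^{-m}$ of a constant.

If $y$ continues, Lemma~\ref{lem:block} telescopes. The logits from the start through block $j$ sum to
\[
\ip{w^j}{u^j}+\sum_{i=j}^K\ip{\delta^i}{u^{i+1}}+\text{a number determined by }y.
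\]
The probabilities in blocks $j-1,\dots,1$ involve only $u^1,\dots,u^j$. By \eqref{eq:open} and \eqref{eq:sum}, $\log\pi_u(y)$ therefore differs from a function of $(y,u^1,\dots,u^j)$ by at most
\begin{equation}\label{eq:err}
Hme^{-m}+m2^{-m}(810M+2K)\le1000\,mM\,2^{-m}.
\end{equation}
In either case, substitute the approximation into \eqref{eq:reward} and clip to $[0,1]$ to define $r_j$. Multiplying \eqref{eq:err} by $\beta$ gives an error of at most $2^{-m}$.
\end{proof}

\section{Round-Hierarchy Proofs}\label{app:main}

Proposition~\ref{prop:valid} gives the structural claims of Theorem~\ref{thm:main}. For the lower bound, we compare the real run with one that never consults the gate key. For the upper bound, we close one menu on purpose and read the next key from its normalizer.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let the algorithm make at most $N\le C/5000$ calls. Since $n\ge C/10$, we have $N\le n/500$ and $n\ge1000$.

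In the \emph{ideal run}, answer each query $y$ of round $j$ with a Bernoulli bit of mean $r_j(y;u^1,\dots,u^j)$. Its round-$j$ queries depend only on $u^1,\dots,u^{j-1}$ and on independent randomness. They are therefore independent of $(u^j,\dots,u^{K+1})$. Its output is independent of $u^{K+1}$.

Couple the real and ideal runs by giving them the same keys, the same internal randomness, and the same uniform variable for each call. They can differ only if some ideal round-$j$ query is not $j$-blind, or if the uniform variable of a blind query falls between the two means. By Proposition~\ref{prop:mask} and \eqref{eq:params}, this has probability at most
\[
N\big(120/n+H2^{-t/2}+2^{-m}\big)\le121N/n\le0.242.
\]

Let $\hat\pi$ be the ideal output. We may assume that it is supported on available tokens, since otherwise its gap is infinite. By independence, the expected mass it puts on atypical completions is at most $120/n$. By Markov's inequality, this mass exceeds $1/2$ with probability at most $240/n\le0.24$.

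A typical completion has more than $f/20$ wrong G1 guesses, so $-\log\pi_u(y)\ge Mf/20$. The entropy of $\hat\pi$ is at most $H\log m\le M$. If at least half of its mass is typical, \eqref{eq:gibbs} gives
\[
J(\pi^*)-J(\hat\pi)\ge\beta M\Big(\frac f{40}-1\Big)\ge\beta M\Big(\frac m{200}-1\Big)\ge\frac{\beta mM}{300}>10^{-7}.
\]
The real output has this gap with probability at least $1-0.242-0.24>1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The algorithm queries $O(Km)$ completions and repeats each $O((m/\beta)^2\log(Km))$ times. By Hoeffding's inequality and \eqref{eq:reward}, with probability at least $7/8$ it obtains all of their log-probabilities under $\pi_u$ to within $1/(100m)$. Fix in advance one completion $y^0$ that continues at G3. It is $1$-blind with probability at least $1-121/n\ge7/8$. Assume both events.

\emph{Round $1$ finds $u^1$.}
The last token of a continuing completion comes from a wide menu on $u^1$. Its index set can be any set of size $t+1$ that the algorithm chooses. By \eqref{eq:params} and \eqref{eq:sum}, its multipliers are at most $2^{1-m}(4\cdot810M+9m^3)\le1$. Take two completions that differ only in choosing token $a$ or token $a+1$ there. By \eqref{eq:menu}, their log-probabilities differ by
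\[
g_a-g_{a+1}=m(1-2\ell_a+\ell_{a+1})+e',\qquad |e'|\le1.
\]
The four values of $(\ell_a,\ell_{a+1})$ give four different multiples of $m$. Each such pair thus reveals two coordinates of $u^1$, and $p$ pairs reveal all of them.

\emph{Round $j+1$ finds $z=u^{j+1}$, given $u^1,\dots,u^j$.}
Fix $I\subseteq[p]$ with $|I|=t+1$. Follow $y^0$ to the start of block $j$. In the first mask sweep, where $v=-\mathbf 1$, guess $u^j$ correctly on $I$ and incorrectly elsewhere. In M2, remove the indices outside $I$ first. In all later mask sweeps of this block, guess every coordinate incorrectly. Make the remaining choices arbitrarily.

Exactly one menu in these mask sweeps is closed, namely the wide menu on $I$ in the first sweep. Its logits are $z_i-1-m$, so its log-normalizer is
\begin{equation}\label{eq:probe}
-1-m+\log\Big(|I|+(e-1)\sum_{i\in I}z_i\Big).
\end{equation}
The normalizers in the shrink sweeps of block $j$ are functions of known keys, as are all probabilities in later blocks. The telescoping argument for Proposition~\ref{prop:mask} therefore shows that $\log\pi_u(y)$ equals a known number minus \eqref{eq:probe}, up to the error \eqref{eq:err}. By \eqref{eq:params}, that error is at most $1/(100m)$.

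Distinct values of \eqref{eq:probe} differ by at least $1/(2m)$, so the query determines $\sum_{i\in I}z_i$. Since $0<t+1<p$, the indicators of the sets of size $t+1$ span $\R^p$. Querying a basis of them in one round determines $z$. After round $K+1$, the algorithm knows every key and outputs $\pi_u$.
\end{proof}

\section{One-Shot and Refreshed Upper Bounds}\label{app:upper}

The one-shot proof controls the empirical Boltzmann target and then changes the direction of the KL divergence. The refreshed proof uses the fact that the KL divergence of a continuation is quadratic in its logit errors. This keeps measurement errors from growing along the horizon.

\begin{proof}[Proof of Proposition~\ref{prop:bolt}]
Since $r\in[0,1]$, we may assume $C\le e^{1/\beta}$. Put $G=2HB$ and $\eta=\epsilon^2/(169G^3)$. On the ball $\|\theta\|_2\le B$, the function $\log(\pi_\theta(y\mid x)/\pref(y\mid x))$ is $2H$-Lipschitz in $\theta$ and has absolute value at most $G$.

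For each sampled prompt, draw $n_1=\lceil C/\eta^2\rceil$ reference rollouts. Verify each one $\lceil(\beta\eta)^{-2}\log(2n_1/\eta)\rceil$ times, and let $\hat r$ be the average. The empirical target for the prompt has weights proportional to $e^{\hat r/\beta}$. With probability at least $1-\eta$, all $n_1$ averages are within $\beta\eta$ of their means. In that case the empirical target is within $2\eta$ in total variation of the one formed from exact rewards.

Let $W_i=\pi^*(y_i\mid x)/\pref(y_i\mid x)$. For any set $E$ of completions,
\[
\Big|\frac{\sum_iW_i\mathbf 1_E(y_i)}{\sum_iW_i}-\frac1{n_1}\sum_iW_i\mathbf 1_E(y_i)\Big|\le\Big|1-\frac1{n_1}\sum_iW_i\Big|.
\]
Since $\E W_i=1$ and $\E W_i^2\le C$, the right side has mean at most $\eta$. The second term on the left has mean $\pi^*(E\mid x)$. The expected empirical target is therefore within $4\eta$ of $\pi^*(\cdot\mid x)$ in total variation.

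Up to a constant in $\theta$, the weighted-SFT loss of a prompt is the mean of $-\log(\pi_\theta/\pref)$ under its empirical target. These losses are independent across prompts and lie in $[-G,G]$. Their expectation is within $8G\eta$ of $\E_x\KL(\pi^*\|\pi_\theta)-\E_x\KL(\pi^*\|\pref)$.

Apply Hoeffding's inequality on an $\eta/(2H)$-net of the ball. With $O(d\eta^{-2}\log(G/\eta))$ prompts, the average loss is uniformly within $2G\eta$ of its expectation with probability at least $3/4$. Any $\hat\theta$ that minimizes this convex loss to accuracy $G\eta$ then satisfies $\E_x\KL(\pi^*\|\pi_{\hat\theta})\le21G\eta$.

Finally, $|\log(\pi_{\hat\theta}/\pi^*)|\le2G$. The sum of the two KL divergences is hence at most $4G$ times the total variation distance. Pinsker's and Jensen's inequalities give
\[
J(\pi^*)-J(\pi_{\hat\theta})\le4\beta G\sqrt{21G\eta/2}\le\epsilon.
\]
The number of calls is $C\cdot\poly(P)$, because $\log C\le1/\beta$.
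\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:refresh}]
We first describe a sequential procedure. Let $T=\lceil c_2d\log P\rceil$ for a large constant $c_2$, and let $\zeta=\epsilon/(4HT)$. Let $n_2=\poly(P)$ be large enough for the estimates below. The procedure stores pairs $(\Delta_i,\hat z_i)$ and sets
\[
\Lambda=(\zeta/B)^2I+\sum_i\Delta_i\Delta_i^\top,\qquad\theta=\Lambda^{-1}\sum_i\Delta_i\hat z_i.
\]
A nonterminal state $s$ is \emph{unresolved} if it has available tokens $a,a'$ for which $\Delta=\phi(s,a)-\phi(s,a')$ satisfies $\Delta^\top\Lambda^{-1}\Delta>1$. Repeat the following steps, generating all rollouts from $\pi_\theta$.
\begin{enumerate}
\item Draw $n_2$ rollouts on fresh prompts. If none visits an unresolved state, output $\pi_\theta$. Otherwise take such a state $s$, with its tokens $a,a'$ and vector $\Delta$.
\item Draw $n_2$ continuations from each of $sa$ and $sa'$. If any visits an unresolved state, counting its starting state, move to that state and repeat this step.
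\item Draw $n_2$ fresh continuations from each of $sa$ and $sa'$, and verify them. With $R$ denoting the verifier's bit, let $\bar X_a$ and $\bar X_{a'}$ be the two averages of
\[
X=R/\beta-\log\big(\pi_\theta(y\mid x)/\pref(y\mid x)\big).
\]
Clip $\ip\theta\Delta+\bar X_a-\bar X_{a'}$ to $[-2B,2B]$, round it to the nearest multiple of $\zeta$, and store it with $\Delta$.
\end{enumerate}

\emph{Termination.}
Step 2 moves strictly deeper, so it runs at most $H$ times per stored pair. Each stored pair at least doubles $\det\Lambda$. Storing $T$ pairs would give $2^T\le(1+4TB^2/\zeta^2)^d$, which is false for large $c_2$. Hence fewer than $T$ pairs are stored, whatever the verifier answers.

\emph{Accuracy.}
Suppose that all stored pairs satisfy $|\hat z_i-\ip{\theta^*}{\Delta_i}|\le\zeta$. Let $V$ be the matrix with rows $\Delta_i^\top$, and let $e$ be the vector of these errors. Then $\Lambda(\theta-\theta^*)=V^\top e-(\zeta/B)^2\theta^*$ and $V\Lambda^{-1}V^\top\preceq I$. It follows that
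\[
\|\theta-\theta^*\|_\Lambda\le\zeta\sqrt T+\zeta\le2\zeta\sqrt T,\qquad\|\theta-\theta^*\|_2\le2B\sqrt T.
\]
The one-token divergence $\KL(\pi_\theta(\cdot\mid s)\|\pi^*(\cdot\mid s))$ equals $\log\E e^{Y-\E Y}$, where $Y=\ip{\theta^*-\theta}{\phi(s,a)}$ and $a\sim\pi_\theta(\cdot\mid s)$. It is always at most $4B\sqrt T$. At a resolved state, $Y$ has range at most $2\zeta\sqrt T$, so Hoeffding's lemma bounds the divergence by $T\zeta^2/2$.

Call a state, or the prompt distribution, \emph{safe} if a rollout from it visits an unresolved state with probability at most $q=\zeta/(32HB\sqrt T)$. By the chain rule, the divergence of the whole continuation from a safe start is at most
\begin{equation}\label{eq:safe}
HT\zeta^2/2+4HB\sqrt T\,q\le\zeta/4.
\end{equation}
An unsafe start passes a test in step 1 or 2 with probability at most $e^{-qn_2}$. There are at most $T(2H+1)$ tests, so with probability at least $7/8$ no unsafe start passes.

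Write $\pi(sa)$ for the probability of a prefix given its prompt, and $D(sa)$ for the continuation divergence from $sa$. By \eqref{eq:gibbs},
\[
\E\bar X_a=\log Z(x)+\log\frac{\pi^*(sa)}{\pi_\theta(sa)}-D(sa).
\]
The quantity computed in step 3 therefore has mean $\ip{\theta^*}\Delta-D(sa)+D(sa')$. If both starts are safe, its bias is at most $\zeta/4$ by \eqref{eq:safe}.

The range of $X$ is at most $1/\beta+12HB\sqrt T$. By Hoeffding's inequality, the sampling error exceeds $\zeta/4$ with probability at most $1/(8T)$. Clipping does not increase the error, and rounding adds at most $\zeta/2$. The new pair thus also has error at most $\zeta$. By induction, with probability at least $3/4$ all pairs are accurate and the prompt distribution is safe at termination. Equations \eqref{eq:gibbs} and \eqref{eq:safe} then bound the gap by $\beta\zeta/4\le\epsilon$.

\emph{Batching.}
We may assume $K\le T$. The verifier affects the procedure only through the rounded measurements, each of which has at most $Q=4B/\zeta+3$ possible values. In each round, expand the tree of possible values for the next $\lceil T/K\rceil$ measurements. At each node, run the generation steps with independent randomness. Submit the step-3 rollouts of all nodes together, and then follow the path given by the true measurements.

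This path has the same law as the sequential procedure. Each tree has at most $2Q^{T/K}$ nodes that make calls, so the total cost is at most $4Kn_2Q^{T/K}$. Since $T\log Q=O(d\log^2P)$, this is the claimed bound. Each node needs $\poly(P,|\mathcal A|)$ operations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Here $P=d^{O(1)}$, so Propositions~\ref{prop:bolt} and~\ref{prop:refresh} give the upper bound.

For the lower bound, let $C'=\min\{C,e^{cd/K}\}$. Since $K\le cd/\log d$, we have $C'\ge10^4$ for large $d$, and $K\log(C'K)\le2cd$. Apply Theorem~\ref{thm:main} with $C'$. If $c$ is small enough, its instances have dimension at most $d$, and their other parameters are at most $d^6$. Pad the features with zeros. By part~(i), every $K$-round algorithm with at most $C'/5000$ calls fails with probability greater than $1/2$ on at least one instance. Hence $N_K(d,C)\ge C'/5000$.

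The final statement follows by letting $C$ grow in the lower bound, and by taking $K=\lceil d\log d\rceil$ in the upper bound.
\end{proof}

\end{document}
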